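# Revising On-line Justifications for Answer Set Programs: Superlinear Lower Bounds and Subquadratic Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** During the computation of an answer set, each atom that can still become true has a non-circular tentative justification. Later assignments may force this justification to be revised. The paper studies how many revisions are needed along one branch, without backtracking, for a ground normal program with $n$ atoms and $m$ rules. None is needed if the branch is known in advance, and $n^2$ always suffice.

We prove that every deterministic on-line strategy needs $\Omega(n^{3/2})$ revisions on some programs of size $O(n)$. Randomized strategies need $n^{3/2-\varepsilon}$ on some programs of polynomial size. Conversely, every program has a randomized strategy with $O(n^{9/5}\log (nm))$ expected revisions on each fixed branch, and a deterministic strategy with $O(n^{39/20}\log (nm))$ revisions. All the bounds are unconditional. The upper bounds count revisions, not running time.

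## 1 Introduction

A *justification* is a graph that explains the truth value of an atom through the rules of a program. Pontelli, Son, and Elkhatib (2009) introduced two kinds for Answer Set Programming (ASP). An *off-line* justification refers to a finished answer set. An *on-line* justification is a sequence of snapshots, one for each partial interpretation visited by the solver. Their stated ideal is that the snapshots should explain atoms as the final justification does. Their construction lets an atom be marked as assumed until a definitive reason for it is available.

A user who interrupts the solver may want more: a non-circular account of how such an atom can still be derived. Solvers keep this information for their own purposes. Smodels and clasp record a *source pointer* for each atom in order to detect unfounded sets (Simons et al. 2002; Gebser et al. 2012). However, this account is tentative.

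**Example 1.** Consider the following rules, where $c$ and $d$ can be chosen freely.

```
p :- not c.        p :- q.
q :- not d.        q :- p.
```

We may explain $p$ by `not c`, and $q$ by $p$. If the solver makes $c$ true, both explanations must be replaced. Had we explained $q$ by `not d` and $p$ by $q$, nothing would have changed. □

How close can an on-line justifier come to the ideal of never changing its explanations? A branch has at most $n$ steps, and each step revises at most $n$ atoms. We show that, for programs of polynomial size, the worst case is polynomially far from both $n$ and $n^2$.

- Every deterministic strategy makes $\Omega(n^{3/2})$ revisions on some branch of a program of size $O(n)$ (Theorem 1). Randomized strategies need $n^{3/2-\varepsilon}$ expected revisions on programs of polynomial size (Theorem 2).
- Every program with $m$ rules has a randomized strategy with $O(n^{9/5}\log(nm))$ expected revisions on each fixed branch (Theorem 3). It also has a deterministic strategy with $O(n^{39/20}\log(nm))$ revisions (Theorem 4). There is no restriction on the loops or on the rule bodies.

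The upper bounds are the main contribution. They show that the strategies exist, but they do not give efficient algorithms. The exact exponents remain open.

## 2 Background

### 2.1 Logic Programming Language

A *program* $P$ is a finite set of ground normal rules. A rule $r$ has a head $head(r)$, a set $pos(r)$ of positive body atoms, and a set $neg(r)$ of negated body atoms. We denote by $n$ the number of atoms and by $m$ the number of rules, and we set $\ell=\ln(3nm)$. The *size* of $P$ is its number of atom occurrences.

We call $c$ and $c'$ a pair of *choice atoms* if their only rules are $c \leftarrow not\ c'$ and $c' \leftarrow not\ c$.

An *interpretation* is a pair $M=\langle M^+,M^-\rangle$ of disjoint sets of atoms. It is an *answer set* if it assigns every atom and $M^+$ is the least model of
$$\{head(r)\leftarrow pos(r) \mid r\in P,\ neg(r)\cap M^+=\emptyset\}.$$

### 2.2 Computations and Possible Atoms

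A *computation* is a sequence of interpretations $M_0,\dots,M_T$ such that $M_0=\langle\emptyset,\emptyset\rangle$ and each step assigns one more atom. Thus $T\le n$. A step that assigns several atoms can be split, so the upper bounds also cover such steps.

A rule $r$ is *blocked* at time $t$ if $pos(r)\cap M_t^-\neq\emptyset$ or $neg(r)\cap M_t^+\ne\emptyset$. The set $U_t$ of *possible* atoms is the least set that contains $head(r)$ whenever $r$ is not blocked and $pos(r)\subseteq U_t$. This is, in essence, the set computed by the AtMost function of Smodels.

A rule is *usable* at time $t$ if it is not blocked and $pos(r)\subseteq U_t$. Both the possible atoms and the usable rules can only decrease with $t$.

## 3 Supports and Revisions

**Definition 1 (Support).** A *support* at time $t$ assigns to each $v\in U_t$ a usable rule $S(v)$ with head $v$, so that the graph with edges from $v$ to the atoms of $pos(S(v))$ is acyclic.

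If $M_t$ is an answer set, then $U_t=M_t^+$ and the selected bodies are true. In the terminology of Pontelli et al. (2009), a support then provides a local consistent explanation for every true atom, and acyclicity is the safety condition.

**Definition 2 (Strategy).** A *deterministic strategy* for $P$ maps each computation $M_0,\dots,M_t$ to a support $S_t$ at time $t$. A *revision* is a pair $(v,t)$ with $t\geq1$, $v\in U_t$, and $S_t(v)\ne S_{t-1}(v)$. A *randomized strategy* is a probability distribution over deterministic strategies. It is evaluated on computations that do not depend on its random choices.

A natural strategy can be quadratic.

**Example 2.** Let $c_1,\dots,c_k$ be choice atoms. For $1\le i,j\le k$, take the fact $z_0$ and the rules
$$z_i\leftarrow z_{i-1},\qquad a_j\leftarrow x,\qquad a_j\leftarrow y,$$
$$x\leftarrow z_i, not\ c_i\ \ (i\text{ odd}),\qquad y\leftarrow z_i, not\ c_i\ \ (i\text{ even}).$$
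Make $c_1,c_2,\dots$ true in this order. The strategy that always displays the shallowest derivation revises every $a_j$ at each of the first $k-1$ steps. □

The next example shows that any subquadratic bound in $n$ must depend on $m$.

**Example 3.** Take pairs of choice atoms $c_{j,0},c_{j,1}$ for $1\le j\le k$. For each $i\le k$ and each $y\in\{0,1\}^k$, take the rule $a_i\leftarrow not\ c_{1,y_1},\dots,not\ c_{k,y_k}$. At step $j$, make a random one of $c_{j,0},c_{j,1}$ true. Every strategy makes at least $k^2/2$ expected revisions, while $n=3k$. □

## 4 Off-Line Supports

It is convenient to witness acyclicity by a level mapping, as in (Fages 1994).

**Definition 3 (Labeling).** A *label* of an atom $v$ is a pair consisting of a *rank* in $\{1,\dots,n\}$ and a rule with head $v$. A *labeling* $\sigma$ gives a label $\sigma_v$ to each $v\in U_0$. It is *valid* at time $t$ if, for each $v\in U_t$, the rule of $\sigma_v$ is usable at $t$ and its positive body atoms have smaller ranks than $v$.

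There are at most $\Lambda=nm$ labels in total. We order the labels of an atom by rank, breaking ties by a fixed order of the rules. We denote by $d(\sigma,\tau)$ the number of atoms on which two labelings differ.

A valid labeling determines a support, and each revision is a change of label.

**Proposition 1.** *Every computation $\omega$ has a labeling $\sigma(\omega)$ that is valid at all its times. Hence no revision is needed when the computation is known in advance.*

From now on we fix one such $\sigma(\omega)$ for each $\omega$. For a non-empty set $C$ of computations, $\min C$ denotes the labeling that gives $v$ the least of the labels $\sigma_v(\omega)$ with $\omega\in C$.

## 5 Lower Bounds for On-Line Supports

### 5.1 Deterministic Strategies

The program $P_k$ contains $k$ paths, each derivable in either direction. Let $1\le i,j\le k$ and $0\le x,x'\le k+1$. For an end $e\in\{0,k+1\}$, let $\bar e$ be the opposite end. The atoms $c_{i,j,e}$ are choice atoms, each with its own new partner. The other rules are
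$$\begin{array}{ll}
z_0. & p_{j,x}\leftarrow p_{j,x'}\quad(|x-x'|=1)\\
p_{j,e}\leftarrow z_{i-1},\ not\ c_{i,j,e}\qquad & z_i\leftarrow z_{i-1},\ p_{j,\bar e},\ not\ c_{i,j,e}.
\end{array}$$

Intuitively, a derivation gets from $z_{i-1}$ to $z_i$ by crossing a path. The computation repeatedly forbids the crossing that the strategy has selected. Only the last path tried is used up, so the others can be reversed again in the next round.

**Theorem 1.** *The program $P_k$ has size $O(k^2)$. For every deterministic strategy there is a computation of $P_k$, ending in an answer set, with at least $k^3/4$ revisions.*

Consequently, consider a deterministic propagator that stores a support explicitly and receives the choices from outside. It needs time $\Omega(N^{3/2})$ on some branch of a program of size $N$, whatever other data structures it uses.

### 5.2 Randomized Strategies

The previous argument looks at the current support. To avoid this, we replace the $k$ crossings of a round by exponentially many, arranged as an error-correcting code.

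**Theorem 2.** *For every $\varepsilon>0$ there is an infinite family of programs, of size polynomial in their number $n$ of atoms, with the following property. For every randomized strategy, some computation ending in an answer set causes at least $n^{3/2-\varepsilon}$ expected revisions.*

Between two choices, a solver falsifies the atoms that are no longer possible. This changes no usable rule, so such steps can be inserted in both constructions.

## 6 Subquadratic On-Line Strategies

### 6.1 An Overview

By the minimax theorem, we may assume that the computation is drawn from a known distribution. A first attempt is to guess the future $\omega$ and display $\sigma(\omega)$. A single step may refute the guess, and the next guess may differ everywhere.

Two facts help.

- A label has entropy at most $\ell$. Thus an average step refutes few *individual* labels of a guess.
- The atomwise minimum of valid labelings is valid. Thus a refuted label can be patched with another guess, and the patch only affects the atoms on which that guess is lower.

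A single guess loses few labels but can be expensive to patch. The minimum over all guesses has no guess below it, but it can lose most of its labels at every step. We show that the minimum over a suitable random set of guesses avoids both problems.

### 6.2 Stable Minima

Let $\mu$ be a distribution on computations of length $n$. We write $\mu_v$ for the law of $\sigma_v(\omega)$, and $\mu^E_v$ for its law given an event $E$. Entropy $H$, mutual information $I$, and relative entropy $KL$ use natural logarithms.

**Definition 4 (Dispersion).** The distribution $\mu$ is *$g$-dispersed* if every event $E$ of positive probability satisfies
$$\sum_v KL(\mu_v^E\,\|\,\mu_v)\le g\ln\frac{e}{\mu(E)}.$$

Intuitively, one bit about the future determines at most about $g$ labels. Any distribution can be split into dispersed parts.

**Lemma 1.** *For every $\mu$ and $g>0$ there is a function $A$ of the computation such that $\mu$ is $g$-dispersed given each value of $A$, and $H(A)\le \frac1g\sum_v I(\sigma_v;A)$.*

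The next lemma produces a set whose minimum is insensitive to any small amount of further information.

**Lemma 2.** *Let $r\ge\log_2 n$ be a positive integer, and let $\omega^\circ$ have law $\mu$. There is a random subset $C$ of the support of $\mu$, jointly distributed with $\omega^\circ$ and containing it, such that:*

1. *$\Pr[\mu(C)<e^{-7r\ell}]\le 2/n$;*
2. *for every function $F$ of the computation, the set $C_F=\{\omega\in C\mid F(\omega)=F(\omega^\circ)\}$ satisfies*
$$\mathbb E\, d(\min C,\min C_F)\le 2nH(F)/r.$$

Together with patching, this gives a labeling that stays nearly valid for many steps.

**Proposition 2.** *Let $g\geq1$, and let $\mu$ be a $g$-dispersed distribution on computations that share their first $t$ steps. Let $\Delta$ denote the next $B$ steps, let $\beta=\sum_vI(\sigma_v;\Delta)$, and let $r\ge\max(B,\log_2n)$ be an integer. There is a labeling $J$, not depending on $\Delta$, whose expected distance from the nearest labeling valid at all times $t,\dots,t+B$ is*
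$$O\big((\beta+1)\,\ell\,(n/r+gr)\big).$$

### 6.3 The Strategies

We divide time into epochs of $B$ steps, and stay close to one such $J$ throughout each epoch.

**Theorem 3.** *Every program has a randomized strategy with $O(n^{9/5}\ell)$ expected revisions on each computation. The strategy maintains a valid labeling, and the bound also holds for the number of label changes.*

To remove randomness, we run several sampled strategies together and make each responsible for a small share of the atoms.

**Theorem 4.** *Every program has a deterministic strategy with $O(n^{39/20}\ell)$ revisions on every computation.*

### 6.4 Discussion

Revisions count changes in the one shared graph from which all tentative explanations are read. A single revision may therefore affect the explanation of many atoms that depend on the revised one.

The strategies can be found by finite search, but the proofs give no useful bound on their running time. In particular, they do not yield a subquadratic algorithm for unfounded sets. They show that rewriting source pointers cannot, by itself, force quadratic time along a branch.

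## 7 Related Work

### 7.1 Justifications and Unfounded Sets

Maintaining well-founded support under change goes back to truth maintenance (Doyle 1979). Our question comes from the distinction between off-line and on-line justifications in (Pontelli et al. 2009). Later work, such as (Alviano et al. 2023), concentrates on explaining a given answer set; see the surveys (Fandinno and Schulz 2019; Eiter et al. 2026).

Repeated detection of unfounded sets is the quadratic bottleneck in standard algorithms for the well-founded semantics (Brass et al. 2001; Lonc and Truszczyński 2001). Those works analyze the running time of particular algorithms. We are not aware of an earlier superlinear lower bound for arbitrary source-pointer strategies, or of a subquadratic bound on revisions for arbitrary programs.

### 7.2 On-Line Algorithms and Information Theory

The number of revisions is known in on-line algorithms as *recourse*. Bernstein et al. (2019) obtain near-linear total recourse for on-line bipartite matching. Theorem 1 excludes such a result for supports. Haeupler et al. (2012) prove a lower bound with exponent $3/2$ for topological ordering of sparse graphs, for algorithms that satisfy a locality condition.

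Several ingredients of our proofs come from elsewhere.

- Dispersion is a variant of entropic independence (Anari et al. 2022). Lemma 1 is an elementary decomposition in the spirit of (Austin 2018).
- Lemma 2 resembles the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). Those stabilize marginal distributions, whereas ours stabilizes the least point in the support of each marginal.
- The combination of strategies under switching costs is due to Blum and Burch (2000). We use the resampling rule of Geulen et al. (2010), and minimax as in (Yao 1977).
- The sampling step of Theorem 4 follows (Newman 1991).
- Theorem 2 iterates a random list-recoverable code. For list recovery, see (Guruswami and Indyk 2001).

## 8 Conclusion

Tentative justifications never have to change if the computation is known in advance. On-line, the optimal worst-case number of revisions for deterministic strategies, on programs of size $N$, lies between $\Omega(N^{3/2})$ and $O(N^{39/20}\log N)$. Randomization lowers the upper bound to $O(N^{9/5}\log N)$.

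Two problems are left open: finding the exact exponents, and obtaining subquadratically many revisions with a polynomial-time strategy.

## Appendix: Proofs

### Proof of Proposition 1.

List $U_T$ in the order of a derivation with rules usable at time $T$. Then, for $t=T-1,\dots,0$, extend the list from $U_{t+1}$ to $U_t$ by continuing the derivation with rules usable at time $t$. Label each atom with its position in the list and the rule that derived it.

This rule is usable at the last time the atom is possible, and hence at all earlier times. Its positive body atoms come earlier in the list. □

### Proof of Theorem 1.

Call $(i,j,e)$ a *passage* of round $i$. It is *closed* once $c_{i,j,e}$ has been made true, and *open* until then.

The computation has $k$ rounds. At the start of round $i$, the following invariant holds:

- each earlier round has exactly one open passage, and these lie on $i-1$ distinct *spent* paths;
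- all passages of rounds $i,\dots,k$ are open.

In particular, all atoms $z_{i'}$ and $p_{j,x}$ are possible at that moment.

Consider the support at the start of round $i$. Each of the $k$ interior atoms of a path is supported by one of its two neighbors. For each unspent path $j$, select an end $e$ such that at least $k/2$ interior atoms are *not* supported from the side of $e$. Close all passages of round $i$ except these $k-i+1$.

As long as one of them is open, $z_i$ is possible. Its rule in the current support names an open passage $(i,j,e)$, so $z_i$ depends on $p_{j,\bar e}$. Follow the support from $p_{j,\bar e}$ along path $j$. By acyclicity, we reach an entry rule $p_{j,e'}\leftarrow z_{i'-1},not\ c_{i',j,e'}$.

- We cannot have $i'<i$, because $j$ is unspent.
- We cannot have $i'>i$, because then $z_{i'-1}$ equals $z_i$ or depends on it.

Hence $i'=i$ and $e'=e$. All interior atoms of path $j$ are now supported from the side of $e$. Thus at least $k/2$ of them have been revised during the round.

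If another passage of round $i$ is open, close $(i,j,e)$ and repeat. Otherwise the round ends, and $j$ becomes spent.

The number of revisions is at least $\sum_{i=1}^k(k-i+1)k/2\ge k^3/4$. We have only made choice atoms true, at most one from each pair, so the computation extends to an answer set. □

### Proof of Theorem 2.

Fix an integer $s>6$ and let $\gamma=4s+2$. Let $a$ be a power of two with $a^{1/s}\ge\gamma$, and let $b=4sa$. For a large integer $h$, set
$$q=a^h,\qquad L=\lfloor q^{1-1/s}\rfloor,\qquad u=\frac{b^h}{4\gamma^h},\qquad R=\Big\lfloor \frac{L}{8\gamma^h}\Big\rfloor.$$
Observe that $Rb^h\le Lu/2$. We write $[x]$ for a set of $x$ values.

**The code.** There is a map $G:[q]^a\to[q]^b$ with the following property. For every $1\le\lambda\le L$, every $b/2$ positions, and all lists of $\lambda$ values at these positions, fewer than $(2s+1)\lambda$ arguments have images that respect the lists.

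Indeed, for a uniformly random map, the probability of a violation for a given $\lambda$ is at most
$$2^b\,q^{\lambda b/2}\,q^{a(2s+1)\lambda}\,(q^{-1/s})^{(b/2)(2s+1)\lambda}=2^bq^{-a\lambda}.$$
The sum over $\lambda$ is less than $1$ for large $h$.

**The decoder.** The *wires* of level $l\in\{0,\dots,h\}$ are indexed by $[a]^l\times[b]^{h-l}$. Each wire $w$ has atoms $w[y]$ for $y\in[q]$. The atoms of level $0$ are called *items*, and the $q$ wires of level $h$ are called *top* wires.

Fixing all coordinates except the $l$-th gives a *group*. It consists of wires $w_1,\dots,w_a$ of level $l$ and wires $w'_1,\dots,w'_b$ of level $l-1$. For each group, each $y\in[q]^a$, and each $j\le a$, take the rule
$$w_j[y_j]\leftarrow w'_1[G(y)_1],\dots,w'_b[G(y)_b].$$

These rules have two properties.

(i) Every assignment of values to the top wires is derived from a set of $b^h$ items, one on each wire of level $0$. We call this set its *encoding*.

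(ii) A set of at most $2Lu$ items derives fewer than $L$ atoms on each top wire.

For (i), apply $G$ to the groups from the top down.

For (ii), let $\varphi(w)$ be the minimum of $L$ and the number of derived atoms on $w$. Let $\alpha$ be the mean of $\varphi$ on the lower wires of a group. We claim that $\varphi\le\gamma\alpha$ on its upper wires. This is clear if $2\alpha\ge L$. Otherwise, at least $b/2$ lower wires have at most $\lambda=\lfloor2\alpha\rfloor$ derived atoms each. If $\lambda=0$, no rule applies. If $\lambda\geq1$, the claim follows from the property of $G$.

Unfolding a top wire through the $h$ levels reaches every wire of level $0$ exactly once. Hence its value of $\varphi$ is at most $\gamma^h\cdot 2Lu/b^h=L/2$.

**The program.** For each round $i\le R$, each wire $w$ of level $0$ or $h$, and each $j\le\log_2q$, add a pair of choice atoms $c_{i,w,j,0},c_{i,w,j,1}$. Let $allow(i,w,y)$ be the conjunction of the literals $not\ c_{i,w,j,y_j}$, where the $y_j$ are the bits of $y$. Add the fact $z_0$ and the rules
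$$\begin{array}{ll}
w[y]\leftarrow z_{i-1},\ allow(i,w,y)&(w\text{ of level }0)\\
ok_{i,w}\leftarrow w[y],\ allow(i,w,y)&(w\text{ top})\\
z_i\leftarrow z_{i-1},\ \{ok_{i,w}\mid w\text{ top}\}.
\end{array}$$
To *fix* $w$ to $y$ in round $i$ means to make every $c_{i,w,j,1-y_j}$ true. This falsifies $allow(i,w,y')$ exactly for $y'\ne y$.

**The computation.** In round $i$, fix the top wires one after another to independent uniform values. Then fix the wires of level $0$ to the encoding of these values. By (i), all the atoms $z_i$ remain possible. At the end, extend the computation to an answer set.

Consider a deterministic strategy. Let $I_i$ be the set of items that it has so far supported, at some time, by their rule of round $i$. During round $i$, the atom $z_i$ cannot depend on an item supported by a rule of a later round. Thus it only depends on items in the set $S$ consisting of $I_i$ and the encodings of earlier rounds.

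Suppose that a top wire $w$ is about to be fixed and that $|I_i|\le Lu/2$. Then $|S|\le Lu$. Call $y$ *cheap* if $w[y]$ is derivable from $S$ and at most $u$ further items. There are fewer than $L$ cheap values, since otherwise the union of $L$ such extensions would violate (ii).

Therefore, with conditional probability at least $1-L/q\ge1/2$, fixing $w$ adds more than $u$ items to $I_i$. There are $q\ge4L$ top wires. Hence $|I_i|>Lu/2$ at the end of the round with probability at least $1/2$.

Each membership of an item in some $I_i$ requires its own revision, except for those given by the initial support. The expected number of revisions is thus at least $RLu/4-n$.

Finally, $\gamma^h\le q^{1/s}$ and $q\le b^h\le q^{1+1/s}$. This gives $RLu=\Omega(q^{3-4/s})$ and $q^2\le n=O(q^{2+2/s})$, and the program has size $q^{O(a)}$. The ratio of the two exponents tends to $3/2$ as $s$ grows. Averaging over the deterministic strategies of a randomized strategy completes the proof. □

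### Two Inequalities.

For distributions $\nu,\pi$ and a real function $f$, the Donsker–Varadhan inequality states that $KL(\nu\|\pi)\ge\mathbb E_\nu f-\ln\mathbb E_\pi e^f$. Taking $f=-1_Z$ and $f=1_Z$ for a set $Z$ gives
$$\pi(Z)\le2KL(\nu\|\pi)+2\nu(Z),\tag{1}$$
$$\nu(Z)\le KL(\nu\|\pi)+2\pi(Z).\tag{2}$$

### Proof of Lemma 1.

We use induction on the size of the support of $\mu$. If $\mu$ is $g$-dispersed, let $A$ be constant.

Otherwise, let $E$ violate Definition 4, and let $p=\mu(E)$. Then $p<1$, and
$$\sum_vI(\sigma_v;1_E)\ \ge\ p\sum_vKL(\mu^E_v\|\mu_v)\ >\ gp\ln(e/p)\ \ge\ gH(1_E).$$
Let $A$ consist of $1_E$ and the function given by the inductive hypothesis on $E$ or on its complement. The chain rules for entropy and mutual information give the claim. □

### Proof of Lemma 2.

Let $\eta$ be the reciprocal of an integer, chosen no larger than any positive probability under $\mu$. We probe $\omega^\circ$ in $R=r/\eta$ rounds, numbered from $0$. Let $C_j$ be the set of computations in the support of $\mu$ that are consistent with the answers obtained before round $j$.

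In round $j$, choose $v\in U_0$ uniformly. Let $c=(\min C_j)_v$ and $p=\mu(\sigma_v=c\mid C_j)$, so that $p\ge\eta$. With probability $\eta/p$, ask whether $\sigma_v(\omega^\circ)=c$. Let the record $Y_j$ be $(v,\text{yes})$, $(v,\text{no})$, or "no question".

Given the earlier records $Y_{<j}$, the law of $\omega^\circ$ is $\mu(\cdot\mid C_j)$. Hence, for every $v$,
$$\Pr[Y_j=(v,\text{yes})\mid Y_{<j}]=\eta/|U_0|.\tag{3}$$
Set $C=C_j$ for an independent uniform $j\in\{0,\dots,R-1\}$.

*Item 1.* By (3), the number of affirmative answers is binomial with mean $r$. By the Chernoff bound, it reaches $6r$ with probability at most $2^{-6r}\le1/n$.

Now fix all the auxiliary randomness, implementing the coins by independent uniform variables. The set $C$ is then determined by the set of labels confirmed before the selected round, since a question is answered affirmatively exactly when its label is in that set. Thus at most $(\Lambda+1)^{6r}\le e^{6r\ell}$ sets $C$ arise with fewer than $6r$ affirmative answers.

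Each such set occurs with probability at most $\mu(C)$. Those with $\mu(C)<e^{-7r\ell}$ therefore have total probability at most $e^{-r\ell}\le1/n$.

*Item 2.* Write $F$ for $F(\omega^\circ)$, and let $d_j=d(\min C_j,\min (C_j)_F)$. Condition on $Y_{<j}$ and on $F$. If the two minima differ at $v$, then the record $(v,\text{yes})$ is impossible. By (3), these $d_j$ records have total probability at least $\eta d_j/n$ given $Y_{<j}$ alone. Inequality (1) gives
$$I(F;Y_j\mid Y_{<j})\ge\frac{\eta}{2n}\,\mathbb E\,d_j.$$
The left-hand sides sum to at most $H(F)$. Dividing by $R$ and using $\eta R=r$ proves the claim. □

### Proof of Proposition 2.

Draw $(\omega^\circ,C)$ as in Lemma 2, independently of the actual continuation $\Delta$, and let $J=\min C$. We bound the expected distance over both sources of randomness. Some fixed $J$ then satisfies the same bound.

**Broken atoms.** Fix a value $\delta$ of $\Delta$, and let $\nu=\mu(\cdot\mid\Delta=\delta)$. A label $c$ of $v$ is *live* if $\nu(\sigma_v=c)\ge1/\Lambda$. Let $F(\omega)$ be the set of labels of $\sigma(\omega)$ that are not live. The function $F$ depends on $\delta$, but not on $C$.

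The labels that are not live have total $\nu$-probability at most $1$, summed over all atoms. By (1),
$$f_\delta:=\mathbb E\,|F(\omega^\circ)|\le2\sum_vKL(\nu_v\|\mu_v)+2.$$
The average of $f_\delta$ over $\delta$ is therefore at most $2\beta+2$.

Listing the members of $F$, followed by an end marker, shows that $H(F)\le(f_\delta+1)\ell$. Let $J'=\min C_F$. Applying Lemma 2 and averaging over $\delta$, we obtain
$$\mathbb E\,d(J,J')\le 2(2\beta+3)\ell n/r.\tag{4}$$
Let $W$ be the set of atoms that have a label in $F(\omega^\circ)$. Then $\mathbb E|W|\le2\beta+2$.

**The repair.** For $u\in W$, let $i_u$ be the least integer such that $\nu(\text{rank of }\sigma_u\le i_u)\ge1/\Lambda$. Let $E_u$ be the event that $\Delta=\delta$ and $\sigma_u$ has rank at most $i_u$. Among the computations of positive probability in $E_u$, choose $\omega_u$ minimizing
$$low(\omega)=|\{v\mid\sigma_v(\omega)<J_v\}|.$$
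Define $K_v$ as the least of the following labels:

- $\sigma_v(\omega_u)$, for all $u\in W$;
- $J'_v$, provided that $v\notin W$.

**Validity.** Consider a time between $t$ and $t+B$ under the continuation $\delta$, and an atom $v$ that is possible at this time. Every $\sigma(\omega)$ with $\nu(\omega)>0$ is valid at this time. We have two cases.

*Case 1:* $K_v=\sigma_v(\omega_u)$ for some $u\in W$. The rule of $K_v$ is usable. Each of its positive body atoms $x$ has $K_x\le\sigma_x(\omega_u)$, and hence a smaller rank than $K_v$.

*Case 2:* $v\notin W$ and $K_v=\sigma_v(\omega)$ for some $\omega\in C_F$. Since $F(\omega)=F(\omega^\circ)$, the label $K_v$ is live, so its rule is usable. Let $x$ be a positive body atom of this rule.

- If $x\notin W$, then $K_x\le\sigma_x(\omega)$. This label has smaller rank than $K_v$, because $\sigma(\omega)$ is valid at time $0$.
- If $x\in W$, consider the event $\sigma_v=K_v$. It has $\nu$-probability at least $1/\Lambda$, and on it $\sigma_x$ has smaller rank than $K_v$. Hence $i_x$ is smaller than the rank of $K_v$. Since $K_x\le\sigma_x(\omega_x)$, the rank of $K_x$ is at most $i_x$.

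Thus $K$ is valid at all times $t,\dots,t+B$.

**Distance.** By construction,
$$d(J,K)\le d(J,J')+|W|+\sum_{u\in W}low(\omega_u).\tag{5}$$
Let $Z_v$ be the set of labels of $v$ below $J_v$. We have $\mu_v^C(Z_v)=0$. Inequality (1) and dispersion give
$$\sum_v\mu_v(Z_v)\le2g\ln\frac{e}{\mu(C)}.$$
Inequality (2) and dispersion then give
$$low(\omega_u)\le\sum_v\mu^{E_u}_v(Z_v)\le g\ln\frac{e\Lambda}{\mu(\Delta=\delta)}+4g\ln\frac e{\mu(C)}.$$

There are at most $(2n)^B\le e^{B\ell}$ continuations. Hence, except with probability $3/n$, we have both $\mu(\Delta=\delta)\ge e^{-(B+1)\ell}$ and $\mu(C)\ge e^{-7r\ell}$. In this case $low(\omega_u)=O(gr\ell)$ for all $u\in W$. In the exceptional case we use $d(J,K)\le n$. The proposition follows from (4), (5), and the bound on $\mathbb E|W|$. □

### Proof of Theorem 3.

In this proof, strategies output valid labelings, and their *cost* is the number of label changes. Every computation extends to one of length $n$, so we only consider those.

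There are finitely many computations and strategies. By the minimax theorem, it suffices to bound the expected cost against each known distribution on computations.

Set
$$g=n^{1/5},\qquad r=\lceil n^{2/5}\rceil,\qquad B=\lfloor n^{1/5}/\ell\rfloor.$$
If $B=0$, the trivial bound $n^2$ suffices. Otherwise $r\ge\max(B,\log_2n)$.

**A strategy with advice.** Divide time into $\lceil n/B\rceil$ epochs of at most $B$ steps. Let $\Delta_i$ denote the steps of epoch $i$. In this epoch, the strategy proceeds as follows.

1. Condition the distribution on the history $h_i=(A_1,\Delta_1,\dots,A_{i-1},\Delta_{i-1})$.
2. Let $A_i$ be the function given by Lemma 1. Receive its value as advice, in a prefix code of expected length $O(H(A_i\mid h_i)+1)$.
3. Condition on $A_i$, and take the labeling $J$ of Proposition 2.
4. After each step of the epoch, output a currently valid labeling nearest to $J$.

The chain rule gives
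$$\sum_i\sum_v\big(I(\sigma_v;A_i\mid h_i)+I(\sigma_v;\Delta_i\mid h_i,A_i)\big)\le\sum_vH(\sigma_v)\le n\ell.\tag{6}$$
By (6) and Lemma 1, the expected length of the advice is $O(n\ell/g+n/B)=O(n^{4/5}\ell)$.

The first step of an epoch costs at most $n$. Each other step costs at most twice the distance considered in Proposition 2. By (6), the values of $\beta$ over all epochs have expected sum at most $n\ell$. The expected cost is therefore
$$O\big(n^2/B+B\ell\,(n/r+gr)\,n\ell\big)=O(n^{9/5}\ell).$$

**Removing the advice.** Each advice string $z$ that can occur defines a deterministic strategy. If the observed steps are incompatible with $z$, this strategy continues with arbitrary valid labelings.

Give $z$ the initial weight $4^{-|z|}/2$. These weights sum to at most $1$. When strategy $z$ incurs cost $c_z\le n$ in a step, multiply its weight by $2^{-c_z/n}$.

We follow one strategy, initially drawn in proportion to the weights. At each step we keep it with probability $2^{-c_z/n}$, and otherwise we draw again from the updated weights.

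Let $p_z$ be the normalized weights before a step, and let $\theta=\sum_zp_z(1-2^{-c_z/n})$. If we follow $z$ with probability $p_z$ before the step, then afterwards we follow it with probability
$$p_z2^{-c_z/n}\Big(1+\frac\theta{1-\theta}\Big)=\frac{p_z2^{-c_z/n}}{1-\theta},$$
which is its new normalized weight.

Since $x\le2(1-2^{-x})$ on $[0,1]$, the expected cost of the step is at most
$$\sum_zp_zc_z+n\theta\le3n\theta.$$
The total weight is multiplied by $1-\theta\le e^{-\theta}$, and it never falls below the weight of any single $z$. Hence, for every $z$, our total expected cost is at most
$$3\,cost(z)+3n(2|z|+1).$$
Taking for $z$ the correct advice and averaging over the computation gives $O(n^{9/5}\ell)$. □

### Proof of Theorem 4.

Let $B=\lceil n^{1/20}\rceil$ and $k=B^2$. We may assume that $k\le n$. We again use epochs of at most $B$ steps.

Fix the history at the start of an epoch. Draw a deterministic strategy from the distribution of Theorem 3, and run it from time $0$. Let $c(\delta)$ be its number of label changes during the epoch under the continuation $\delta$, and let
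$$y(\delta)=\min\{1,\ k\,c(\delta)/n\}.$$

**Sampling.** For $k$ independent draws, we have $\mathbb E\exp(\sum_iy_i(\delta))\le\exp(2k\,\mathbb E\,y(\delta))$. There are at most $e^{B\ell}$ continuations. By Markov's inequality and a union bound, we can fix $k$ strategies such that, for every $\delta$,
$$\sum_iy_i(\delta)\le2k\,\mathbb E\,y(\delta)+(B+1)\ell.\tag{7}$$

**Balancing.** Let $\rho_i(v)$ be the rank that strategy $i$ gives to $v$ at the start of the epoch. Assign each atom an *owner* $o(v)\in\{1,\dots,k\}$, with at most $\lceil n/k\rceil$ atoms per owner, so as to minimize $\sum_v\rho_{o(v)}(v)$.

This is a transportation problem, so its linear relaxation has an integral optimum. Let $a_1,\dots,a_k$ be optimal dual prices for the capacities. By complementary slackness, $o(v)$ minimizes $\rho_i(v)+a_i$ over $i$. Let $S^*(v)$ be the rule that the owner of $v$ gives to it at the start of the epoch.

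**The strategy.** During the epoch, we *retain* a sampled strategy as long as it has made fewer than $n/k$ label changes in the epoch. Each possible atom takes its rule from a retained strategy $i$ that minimizes the current rank of the atom plus $a_i$. In case of a tie, the owner is preferred.

These minimum values strictly decrease from the head of a selected rule to its positive body atoms, so we obtain a support. If no strategy is retained, we use any support.

An atom $v$ can deviate from $S^*(v)$ only if its owner is no longer retained, or if a retained strategy has changed the label of $v$. In either case, strategy $i$ accounts for at most $(2n/k)\,y_i(\delta)$ deviations. By (7), the number of deviations at any time of the epoch is at most
$$D=4k\,\mathbb E\,c(\delta)+2n(B+1)\ell/k.$$
The epoch thus causes at most $n+2BD$ revisions.

Along any computation, Theorem 3 bounds the sum of the values $\mathbb E\,c(\delta)$ over the epochs by $O(n^{9/5}\ell)$. The total number of revisions is therefore
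$$O\big(n^2/B+B^3n^{9/5}\ell+n^2\ell/B\big)=O(n^{39/20}\ell).\qquad\square$$
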